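# On the Unpredictability of Thompson Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Combes showed, using two long disjoint paths, that Thompson Sampling (TS) with uniform priors can have regret exponential in the dimension. We ask which other instances become exponentially hard for TS when every edge is subdivided into $n$ edges. For any combinatorial set and almost every mean vector, a finite test decides whether the regret stays linear for exponentially long. In general, no test exists. On subdivisions of one fixed acyclic graph, with deterministic 0/1 rewards, it is undecidable whether the regret of TS is polynomial or exponential in $n$. Single instances are also hard to predict. Given a graph with $D$ edges and its rewards, it is NP-hard to tell whether the regret is $O(D^3\ln T)$ or still nearly linear at time $\exp(D^{1-\epsilon})$.

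## 1 Introduction

A linear combinatorial semi-bandit consists of $d$ items, a family $\mathcal X$ of sets of items called decisions, and an unknown vector $\theta\in[0,1]^d$. In round $t$ the learner picks $x(t)\in\mathcal X$. It observes and collects an independent Bernoulli$(\theta_i)$ reward from each $i\in x(t)$. Writing $\theta(x)=\sum_{i\in x}\theta_i$, the regret is
$$R(T)=T\max_{x\in\mathcal X}\theta(x)-\sum_{t=1}^T\mathbb E\,\theta(x(t)).$$

Zhang and Combes [1] proved that TS can need exponentially many rounds to try the better of two disjoint paths. Their example is a two-armed bandit in which each arm has been replaced by many copies that must be played together. This *blow-up* can be applied to any instance, and for paths in a graph it amounts to subdividing the edges. They remark that many richer examples should behave in the same way. We ask for a classification: **which instances become exponentially hard for TS when they are blown up?**

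**Our contribution.** All results concern unmodified TS with independent uniform priors.

(i) For every $\mathcal X$ and almost every $\theta$, we give a finitely checkable necessary and sufficient condition for the regret to stay linear for exponentially long.

(ii) We prove that no algorithm separates polynomial from exponential regret on all instances. This holds for paths in an acyclic graph, with noiseless rewards and a number of decisions bounded by a universal constant.

(iii) We show that the dimension at which TS starts to fail has no computable bound.

(iv) For a single explicit instance of dimension $D$, we show that it is NP-hard to distinguish polynomial regret from regret $\exp(\Omega(D^{1-\epsilon}))$. The exponent is essentially optimal.

**Related work.** The general regret bounds for TS in [2, 3] contain a term exponential in the size of a decision. This term is absent for matroids [2], and [1] shows that it is needed for linear rewards. Later work obtains polynomial regret by changing the sampling rule [4], and studies worst-case regret with sleeping items [5]. These results do not determine on which instances standard TS fails. Slivkins, Xu and Zuo [6] characterize failure of the greedy algorithm on finite model classes. There, failure is triggered by unlucky data, whereas a blow-up averages the data out.

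Bandit learnability can be independent of the axioms of set theory [7], and bandit learning can be computationally hard [8]. Those results concern the difficulty of the learning problem. Our instances are trivial to learn, and the difficulty lies in predicting TS.

Encoding a computation in a dynamical system is an established method. It has been applied to queueing systems through counter machines [9], to network flow algorithms [10], to online gradient descent [11] and to learning in games [12]. We know of no earlier result of this kind for the dimension dependence of TS. From [1] we take the observation that concentration makes TS greedy, and the focus on the first selection of the optimal decision. Our upper bound also uses the saturation argument of Agrawal and Goyal [13].

## 2 Model

### 2.1 TS and Blow-Ups

In each round, TS draws an independent Beta$(A+1,B+1)$ sample for every item, where $A$ and $B$ count the item's observed successes and failures. It selects a decision with the largest sum of samples.

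The *$n$-fold blow-up* of $(\mathcal X,\theta)$ replaces item $i$ by $n$ independent copies of mean $\theta_i$. A decision contains all copies of its items. The dimension is $nd$, and $R_n(T)$ denotes the regret of TS on the blow-up.

The *count* $N_i(t)$ is the number of selections of $i$ before round $t$. Let $\bar V_i(t)$ be the average sample of the copies of $i$. Then TS maximizes $\sum_{i\in x}\bar V_i(t)$, which we call the *sample* of $x$.

We call $(\mathcal X,\theta)$ *cursed* if there is $c>0$ such that, for all large $n$,
$$R_n(T)\ge c\,nT\qquad\text{whenever } 1/c\le T\le e^{cn}.$$

### 2.2 Greedy Runs

At counts $N$, the *index* of a decision is
$$I_x(N)=\sum_{i\in x}\mu_i(N_i),\qquad \mu_i(N_i)=\frac{N_i\theta_i+1}{N_i+2}.$$
A *greedy run* is an infinite sequence of decisions, starting from zero counts, in which each decision has maximal index at the current counts.

### 2.3 Path Instances

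In a *path instance*, the items are the edges of a directed acyclic graph, $\mathcal X$ is the set of source-to-sink paths, and $\theta\in\{0,1\}^d$. Its blow-ups are again path instances. A learner that assigns reward 1 to unseen edges and picks a best path errs in at most $d$ rounds, whatever the value of $n$.

## 3 Main Results

This section gives the statements and the ideas behind them. The appendix contains the proofs.

### 3.1 Generic Instances

The first result covers all $\theta$ outside a set of Lebesgue measure zero.

**Theorem 1.** *Let $\mathcal X$ be arbitrary, and let $1,\theta_1,\dots,\theta_d$ be linearly independent over $\mathbb Q$. Then there are finitely many greedy runs, and each is eventually constant. For some $c>0$, TS follows a greedy run during the first $e^{cn}$ rounds with probability $1-o(1)$, and follows each given run with probability at least $2^{-d^2}-o(1)$.*

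*The instance is cursed if and only if some greedy run ends on a suboptimal decision. This can be decided by finitely many comparisons of rational affine functions of $\theta$.*

For example, take any number of disjoint paths of length $m$, with generic means. The index of a path $x$ moves monotonically from $m/2$ towards $\theta(x)$. The instance is therefore cursed exactly when the second best path has mean above $m/2$, in agreement with the threshold noted in [1].

### 3.2 General Instances

Without genericity a greedy run need not settle, and it can carry out an arbitrary computation.

**Theorem 2.** *There are a directed acyclic graph $G_0$, a universal constant $C$, and an algorithm with the following property. Given a Turing machine, the algorithm outputs a path instance whose graph is a subdivision of $G_0$. Let $d$ be its number of edges.*

*(i) If the machine halts, there is $c>0$ such that $R_n(T)\ge ndT/6$ for all large $n$ and all $T\le e^{cn}$.*

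*(ii) If the machine does not halt, then for all $n\ge d^3$ and $T\ge1$,*
$$R_n(T)\le C d^6\,n\,(n+\ln T).\tag{1}$$

*In particular, it is undecidable whether a path instance is cursed, even under the promise that it is either cursed or satisfies (1).*

Good performance up to a given dimension is therefore no guarantee for larger dimensions.

**Corollary 3.** *For every computable function $f$ there is a cursed path instance, with some number $d$ of edges, such that (1) holds for all $T\ge1$ and all $d^3\le n\le f(d)$.*

The construction treats counts as memory. An edge of reward 0 becomes less attractive each time it is used, and an edge of reward 1 becomes more attractive. We combine such edges so that the best path cycles through a list of instructions, comparing and incrementing counts. When the program halts, TS switches to a "stop" path, which freezes all indices. The optimal path then remains untried.

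The delicate part is (ii). For fixed $n$, sampling noise eventually corrupts the computation, and TS may reach the stop path by accident. Even an exponentially unlikely accident could make the expected regret exponential.

We prevent this with a "clock" on the optimal path, whose index rises as the computation proceeds. Let $\delta_k$ be the margin by which the correct path wins in round $k$. For a constant $S$ depending on the instance, a first accident in round $k$ has probability at most $2S e^{-2n\delta_k^2/S^2}$. The clock limits the resulting delay to about $\sqrt n\,e^{n\delta_k^2/S^2}$. The product is polynomial in $n$ for every $k$.

### 3.3 A Single Instance

The same construction gives a statement with no limit in $n$.

**Theorem 4.** *Fix $\epsilon\in(0,1/2]$. Given a path instance with $D$ edges, listed explicitly with their rewards, it is NP-hard to distinguish between the following cases for the regret of TS:*

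*(i) $R(T)\le D^3(1+\ln T)$ for all $T\ge1$;*

*(ii) $R(T)\ge T^{1-\epsilon}$ for $T=\lceil\exp(D^{1-\epsilon})\rceil$.*

Here TS uses its own randomness to guess a truth assignment, and is trapped if the assignment satisfies a given formula. The lower bound comes from runs that can be too rare to appear in simulations.

Positive gaps in a path instance are at least 1, so [3, Theorem 1] gives $R(T)\le e^{O(D\ln D)}(1+\ln T)$. Hence $D^{1-\epsilon}$ cannot be replaced by $D^{1+\epsilon}$.

## 4 Conclusion

The instances that trap TS in high dimensions have a simple description for generic means and no computable description in general. In particular, any computable sufficient condition for polynomial regret must miss some path instances on which the regret is polynomial.

One question left open concerns generic instances that are not cursed. Theorem 1 shows that their typical runs are good, but it does not say when rare runs make the expected regret exponential.

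## A Construction of the Instances

We translate a program into races between counters, then into a weighted network, and finally into a path instance.

### A.1 Programs

A *program* has finitely many integer variables with given initial values, and a list of instructions executed cyclically. The passes through the list are numbered $r=0,1,\dots$. There are two kinds of instruction:

- A *test* $y\Rightarrow z^{\pm}$ adds $\pm1$ to $z$ if $y>0$. We allow $z=y$.
- A *coin* $*\Rightarrow z^+$ either adds 1 to $z$ or does nothing.

An *execution* is determined by the outcomes of the coins. We require that every variable is tested by some instruction, and that the first instruction is $h\Rightarrow h^+$ for a distinguished variable $h$. An execution *halts* at the first pass that begins with $h>0$.

**Lemma 5.** *(a) There is a fixed list of tests such that, from any Turing machine, one can compute initial values for which the program halts if and only if the machine does.*

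*(b) From a CNF formula with $\nu$ variables one can construct in polynomial time a program with $\nu$ coins. If the formula is satisfiable, some execution halts at pass 1. Otherwise no execution halts.*

*Proof.* (a) There is a fixed counter machine that simulates any Turing machine from computable initial counter values [14]. Each non-halting state $q$ either increments a counter $y$ and moves to $q'$, or branches. A branching state decrements $y$ and moves to $q'$ if $y>0$, and otherwise moves to $q''$. We may assume that every counter occurs in a branching state.

Use one variable per counter, an indicator variable per state, and two variables $u=v=0$. The indicator of the halting state is $h$. For an incrementing state write the block
$$q\Rightarrow y^+,\quad q\Rightarrow q'^+,\quad q\Rightarrow q^-.$$
For a branching state write
$$q\Rightarrow u^+,\quad y\Rightarrow u^-,\quad u\Rightarrow v^+,\quad y\Rightarrow u^+,\quad q\Rightarrow u^-,$$
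$$v\Rightarrow q^-,\quad q\Rightarrow y^-,\quad q\Rightarrow q'^+,\quad q\Rightarrow q^-,\quad v\Rightarrow q''^+,\quad v\Rightarrow v^-.$$
The first line sets $v=\mathbf 1\{q=1,y=0\}$ and restores $u=0$. The second performs the transition and restores $v=0$. Thus each block makes one machine step if $q=1$ and has no effect otherwise. Concatenate the blocks after $h\Rightarrow h^+$.

(b) Suppose there are $K$ clauses and every Boolean variable occurs. Start with $z_1=\dots=z_\nu=h=0$ and $w=1-K$. Let $u_k$ start at the number of negated literals in clause $k$. After $h\Rightarrow h^+$, list:

1. $*\Rightarrow z_i^+$ for each $i$.
2. $z_i\Rightarrow u_k^\pm$ for each occurrence of variable $i$ in clause $k$, with the sign of the literal.
3. $u_k\Rightarrow w^+$ for each $k$.
4. $w\Rightarrow h^+$.
5. Group 3 and then group 2 with signs reversed, followed by $z_i\Rightarrow z_i^-$ for each $i$.

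A pass increments $h$ exactly when its coins give a satisfying assignment, and it restores all other variables. ∎

### A.2 Races

A *cell* holds a nonnegative integer. Represent each variable $y$ as the difference of two cells $y^+$ and $y^-$, with initial values $\max(\pm y,0)$. Add three cells $\alpha,\beta,\gamma$ of initial value 0.

Number these cells $0,\dots,J-1$, with $y^+$ before $y^-$ and $\alpha$ before $\beta$. The *level* of a cell is its value plus $1/J$ times its number. Distinct cells have levels at least $1/J$ apart. Also add three *null* cells $\varnothing_0,\varnothing_1,\varnothing_2$, which have no level.

A *race* $(a_0,a_1;b_0,b_1)$ involves four distinct cells. Its outcome is the $s\in\{0,1\}$ for which $a_s$ has the lower level, and it increments $a_s$ and $b_s$. If $a_0,a_1$ are null, either outcome is allowed.

Implement a coin by $(\varnothing_0,\varnothing_1;z^+,\varnothing_2)$. Implement $y\Rightarrow z^\pm$ by the three races
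$$(y^-,y^+;\alpha,\gamma),\qquad(\beta,\alpha;y^+,y^-),\qquad(\gamma,\beta;z^\pm,\varnothing_2).$$
Suppose $\alpha,\beta,\gamma$ have equal values beforehand. If $y>0$, the successive increments go to $y^-,\alpha,\beta,y^+,\gamma,z^\pm$. Otherwise they go to $y^+,\gamma,\alpha,y^-,\beta,\varnothing_2$. So the test is executed correctly, and $\alpha,\beta,\gamma$ are equal again.

Every non-null cell is incremented in every pass, so its level during pass $r$ is at least $r$. The first race of a pass has outcome 0 exactly when $h>0$.

### A.3 The Network

Number the races of a pass $k=0,\dots,p/2-1$, so that $p\ge6$. Let $\ell$ be the largest initial value of a cell. Define
$$\phi(x)=\frac J{x+4p},\qquad\chi(x)=\phi(x)-\phi(x+1),\qquad\psi(x)=\frac{\chi(x+\ell)-\chi(x+\ell+1)}J.$$
All three are positive and decreasing on $[0,\infty)$. Explicitly, $\psi(x)=2/\prod_{i=0}^2(x+\ell+4p+i)$, so $\psi(x)\le\min\{\chi(x),1/(x+1)\}$. Write $\tilde\phi,\tilde\chi$ for the linear interpolations of $\phi,\chi$ between consecutive integers.

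The network has source $\mathsf v_0$ and sink $\mathsf v_3$. The weight of an edge depends on its own count $N$.

| Edge | Endpoints | Weight |
|---|---|---|
| stop | $\mathsf v_0\to\mathsf v_3$ | $0$ |
| clock | $\mathsf v_0\to\mathsf v_1$ | $-\psi(N)$ |
| toll | $\mathsf v_1\to\mathsf v_2$ | $\psi(N)-(12p+6)\phi(N/p)+2\chi(N/p)$ |
| two edges for each phase $0\le j<p$ | $\mathsf v_2\to\mathsf{in}_j$ and $\mathsf{out}_j\to\mathsf v_3$ | $6p\,\tilde\phi(N+j/p)$ |
| one edge per cell | two new vertices | $\tilde\chi(N+\text{initial level})$, or $0$ if null |
| latches $L_{k,0},L_{k,1}$ for each race | two new vertices each | $6\phi(N)$ |

For race $k$, say $(a_0,a_1;b_0,b_1)$, and $s\in\{0,1\}$, add edges of weight 0 forming the routes
$$\mathsf{in}_{2k}\to a_s\to L_{k,s}\to\mathsf{out}_{2k},\qquad \mathsf{in}_{2k+1}\to b_s\to L_{k,1-s}\to\mathsf{out}_{2k+1}.$$
The four cells are distinct, so these are the only routes from $\mathsf{in}_j$ to $\mathsf{out}_j$. Finally, delete the edge $L_{0,1}\to\mathsf{out}_1$.

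At each *step* $t=0,1,\dots$, select a path of maximal weight and increment its counts. If an execution halts at pass $r$, we say that it *stops* at step $pr+1$.

**Lemma 6.** *Until the execution stops, steps $pr+2k$ and $pr+2k+1$ perform race $k$ of pass $r$, using paths through the clock. The maximizer is unique except at the first step of a coin, where the two outcomes tie. At the stopping step, the stop edge is the unique maximizer. At every step $t$ up to and including that one, all non-maximal paths are at least $\psi(t)$ below the maximum.*

*Proof.* We use induction on $t=pr+j$, where $0\le j<p$. The clock and the toll have count $t$, and every latch has count $r$ or $r+1$. The arguments of $\tilde\phi$ for the $p$ phases are $t/p,\dots,(t+p-1)/p$, with $t/p$ belonging to phase $j$.

A path through the clock uses one cell and one latch. Its weight is therefore
$$\omega_t+(\text{cell weight})-(\text{penalty}),$$
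where
$$\omega_t=12p\,\tilde\phi(t/p)+6\phi(r)-(12p+6)\phi(t/p)+2\chi(t/p).$$
The cell weight lies in $[0,\chi(r)]$. The penalty is zero if the path uses both edges of phase $j$ and a latch of count $r$. Otherwise it is at least $6\chi(r)$.

For $f=j/p$, direct computation gives
$$\phi(r)=\tilde\phi(r+f)+f\chi(r),\qquad(\tilde\phi-\phi)(r+f)=\frac{f(1-f)\chi(r)}{r+f+4p}\in\Big[0,\frac{\chi(r)}{16p}\Big].$$
Also $\chi(r)/2\le\chi(r+f)\le\chi(r)$. Hence
$$\chi(r)\le\omega_t\le(3+6j/p)\chi(r).$$
So a path without penalty beats the stop edge and all penalized paths by at least $\chi(r)\ge\psi(t)$.

If $j=2k$, there are two paths without penalty, through $a_0$ and $a_1$. For a coin they tie. Otherwise their levels differ by at least $1/J$ and are below $\ell+t+1$. In that range the slope of $\tilde\chi$ is at most $-J\psi(t)$, so the lower level wins by at least $\psi(t)$.

If $j=2k+1$ and the outcome was $s$, then $L_{k,s}$ has count $r+1$. The only possible path without penalty goes through $b_s$ and $L_{k,1-s}$. It exists unless $k=s=0$, which is the stopping case. In that case $j=1$, and every path through the clock has weight at most $(4+1-6)\chi(r)\le-\psi(t)$. ∎

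### A.4 The Path Instance

**Offsets.** Each network weight is a sum of six terms $g/(N+2+o)$, with integers $g$ and $o\ge0$, after padding with terms $g=o=0$. Replace each network edge by a chain of six *term edges*, with an edge of weight 0 before, between and after them.

Number the term edges $l=1,\dots,Q$, and give edge $l$ the weight $g_l/(N+2)$. It represents its term once it has been used $o_l$ times. To arrange these uses, put
$$A=2+\max_l o_l,\qquad B=1+\sum_l|g_l|,\qquad t_0=\sum_l o_l.$$
For each $l$ add two *primers*: an edge from $\mathsf v_0$ to the tail of term edge $l$, and an edge from its head to $\mathsf v_3$. Both have weight
$$B\Big[(Q+1)A^2\Big(\frac{o_l+1}{N+2}-1\Big)+l\Big].$$
A primer is *active* while $N<o_l$. At all counts, the following hold:

- Any set of term edges has total weight at most $(B-1)/2$ in absolute value.
- Active primers have weight at least $B$. Inactive primers have weight at most $-B$.
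- Active primers with different $l$ have weights at least $B$ apart, because unequal fractions with denominators at most $A$ differ by at least $A^{-2}$.

**Items.** Every weight now has the form $w_0+w_1/(N+2)$ with integers $w_0,w_1$. Using a topological order, choose integers $P(\mathsf v)$ with $P(\mathsf v_0)=0$ and $P(\text{head})-P(\text{tail})>|w_0|+|w_1|$ on every edge.

Subdivide each edge into $k=w_0+P(\text{head})-P(\text{tail})$ items of reward 1 and $k+w_1$ items of reward 0. Both numbers are positive. The total index of these items is $k+w_1/(N+2)$, which is the edge's weight plus $P(\text{head})-P(\text{tail})$.

Call the items created so far *inner*, and let $S$ be their number. Counting the items on the primers gives $S\ge\max(3,B,2t_0)$. Set
$$M=12S^4,\qquad M'=M+P(\mathsf v_3)-P(\mathsf v_1)\ge M.$$
Add a new sink $\mathsf v_4$ and two chains:

- the *ballast* $\mathsf v_3\to\mathsf v_4$, with $M$ items of reward 1 and $M$ of reward 0;
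- the *prize* $\mathsf v_1\to\mathsf v_4$, with $2M'$ items of reward 1.

This completes the instance, and $S^4\le d\le5M'$. The construction takes time polynomial in $p,J,\ell$. Up to subdivision, the graph depends only on the list of instructions.

**Normalization.** For this instance, subtract $P(\mathsf v_3)+M$ from the index, sample and mean of every decision. The index then equals the total weight, if the ballast is given weight 0 and the prize weight $M'N/(N+2)$.

Means are obtained by letting all counts tend to infinity. The decision $x^\star$, formed by the clock and the prize, has mean $M'$. Other decisions containing the prize use a primer and have mean at most $M'-B$. Decisions avoiding the prize have mean at most 0. Thus $x^\star$ is the unique optimal decision.

Set $\delta_k=1$ for $k\le t_0$, and $\delta_k=\psi(k-t_0-1)$ for $k>t_0$.

**Lemma 7.** *After $t_0$ rounds of a greedy run, all primers are inactive and term edge $l$ has count $o_l$. Round $t_0+1+t$ then performs step $t$ of Lemma 6, and every execution arises in this way. In each round $k$ up to and including the stopping round, non-maximal indices are at least $\delta_k$ below the maximum. From the stopping round on, no index changes. No greedy run selects the prize.*

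*Proof.* Suppose paired primers have equal counts, the prize is unused, and some pair is active. Let $l$ be the active pair of largest weight $\pi$. Exactly one decision contains both of its primers, and the only term edge on it is $l$. On any other decision the primers contribute at most $2\pi-B$. So the first decision wins by at least $B-(B-1)=1$. Induction gives the claims about the first $t_0$ rounds.

Afterwards, while the prize is unused, decisions containing a primer have index at most $-1$. At step $t$, the decision $x^\star$ has index $-\psi(t)$. The remaining decisions have the weights of the network of Section A.3, and the stop decision has index 0. Lemma 6 now applies. Selecting the stop decision changes only the counts of edges whose weight is identically zero. ∎

## B Proofs

### B.1 Technical Results

In a path instance, given the past, the samples of all copies are independent. Each sample $V$ of a copy of $i$ satisfies $|V-\theta_i|\sim\text{Beta}(1,N_i+1)$ and has mean $\mu_i(N_i)$.

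**Lemma 8.** *In the blow-up of a path instance, the following hold in any round, conditionally on the past.*

*(a) For a set $E$ of at most $k$ items,*
$$\mathbb P\Big(\sum_{i\in E}|\bar V_i-\mu_i(N_i)|\ge\delta\Big)\le2k\,e^{-2n\delta^2/k^2}.$$

*(b) If two distinct decisions have equal indices, each has the larger sample with probability at least $1/e$.*

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound. In (b), the difference of the samples is centered. It is a sum of independent variables with log-concave densities, so it has a log-concave density. Any such variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$ [15, Lemma 5.4]. ∎

**Lemma 9.** *Let $Y$ be a sum of $m$ independent uniform variables on $[-1/2,1/2]$. If $u\ge0$ and $u+\sqrt m\le m/6$, then*
$$\mathbb P(Y>u)\ge\tfrac12\exp\big(-12(u+\sqrt m)^2/m\big).$$

*Proof.* Under a second measure $\mathbb P'$, let the summands be independent with density $1+\lambda x$, where $\lambda=12(u+\sqrt m)/m\le2$. Then $Y$ has mean $u+\sqrt m$ and variance at most $m/12$, so $\mathbb P'(Y>u)\ge11/12$. By Cauchy–Schwarz,
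$$(11/12)^2\le\mathbb P(Y>u)(1+\lambda^2/12)^m\le\mathbb P(Y>u)\,e^{m\lambda^2/12}.\qquad∎$$

### B.2 Proof of Theorem 1

**Greedy runs.** The coefficient of $\theta_i$ in $\mu_i(N_i)$ is $N_i/(N_i+2)$. By linear independence, distinct decisions can tie only if they have equal size and differ only in items of count zero. Every tie therefore leads to the selection of a new item. A run has at most $d$ ties, so there are at most $|\mathcal X|^d$ runs.

Fix a run with limiting counts $N^\infty$, and put $\mu_i(\infty)=\theta_i$. A decision $x$ selected infinitely often maximizes the index at $N^\infty$. The argument about ties also applies at $N^\infty$, and $x$ contains no item of count zero. So $x$ is the unique maximizer there, and the run is eventually constant. It follows that, for some $\gamma>0$, non-maximal indices are at least $\gamma$ below the maximum in every round of every run.

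To list the runs, branch at ties. End a branch when its current decision $x$ satisfies
$$\sum_{i\in x\setminus y}\min\{\mu_i(N_i),\theta_i\}>\sum_{i\in y\setminus x}\mu_i(N_i)\qquad\text{for all }y\ne x.$$
Since $\mu_i$ moves monotonically towards $\theta_i$, this condition ensures that $x$ is selected forever. It eventually holds on every run, because the limiting maximizer is unique.

**Comparison with TS.** Draw in advance a reward sequence for each copy of each item. For each $t$ and $N<t$, also draw a sample from the posterior given the first $N$ rewards. TS uses the sample with $N=N_i(t)$.

The average $\bar V_i(t,N)$ is an average of $n$ independent $[0,1]$-valued variables of mean $\mu_i(N)$. So the event
$$\mathcal E=\big\{|\bar V_i(t,N)-\mu_i(N)|<\gamma/d\ \text{ for all } i\text{ and }N<t\le T\big\}$$
has probability at least $1-2dT^2e^{-2n\gamma^2/d^2}$. This tends to 1 for $T=\lfloor e^{cn}\rfloor$ with $c=\gamma^2/(2d^2)$. On $\mathcal E$, TS follows a greedy run.

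Now fix a run. At each of its ties, require that the items of count zero have $\bar V_i(t,0)>1/2$ if they belong to the run's decision, and $\bar V_i(t,0)<1/2$ otherwise. These requirements hold together with probability at least $2^{-d^2}$. On $\mathcal E$, they force TS to follow this run.

If some run ends on a suboptimal decision, the instance is therefore cursed. Otherwise TS makes a bounded number of suboptimal selections on $\mathcal E$. Then $R_n(n)=o(n^2)$, and the instance is not cursed. ∎

### B.3 Regret When an Execution Stops

This section and the next concern the instance of Section A.4.

**Proposition 10.** *If some execution stops at step $t_*$ after $\nu$ coins, then for all $n,T$,*
$$R_n(T)\ge\frac{ndT}5\Big(e^{-\nu}-2dT\,e^{-2n\psi(t_*)^2/d^2}\Big).$$

*Proof.* Consider the corresponding greedy run, and let $\eta=2d\,e^{-2n\psi(t_*)^2/d^2}$. By Lemma 7, its margin is at least $\psi(t_*)$ in every round.

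Suppose TS has followed this run so far. By Lemma 8, it follows the next round with probability at least $1/e-\eta$ at a tie, and at least $1-\eta$ otherwise. By induction it follows the first $T$ rounds with probability at least $e^{-\nu}-T\eta$. Each of these rounds avoids the prize and costs at least $nM'\ge nd/5$. ∎

### B.4 Regret When No Execution Stops Early

**Proposition 11.** *If $n\ge d^3$ and no execution stops at a step $t<\sqrt n$, then (1) holds for all $T\ge1$.*

*Proof.* Let $\tau$ be the first round in which TS selects the prize, and let $\mathcal F_k$ be the history through round $k$. All implied constants are universal.

**Step 1: reaching the prize from an arbitrary state.** Call an item *rare* while its count is below $d\sqrt n$. At most $U=2d^2\sqrt n$ rounds select a rare item.

Consider a round $k\le\tau$ in which $x^\star$ has index at least $-\delta$, where $0\le\delta\le S$. We claim that, given the past, TS selects a rare item with probability at least
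$$c_0\,e^{-n\delta^2/S^4},\qquad c_0=e^{-96}/4.$$

The sum of $|\bar V_i-\theta_i|$ over items that are not rare has mean at most $1/\sqrt n$. With probability at least $3/4$, it is at most $4/\sqrt n$. A decision with no rare item avoids the prize and has mean at most 0, so its sample is then at most $4/\sqrt n$.

By Chebyshev's inequality, with probability at least $3/4$ the sum of $\bar V_i$ over the clock is at least its conditional mean minus $\sqrt{S/n}$. The two events hold together with probability at least $1/2$.

Independently of both, the prize has $m=2M'n\ge24S^4n$ uniform samples. Let $Y$ be their centered sum. Since $n\delta+2\sqrt m\le m/6$, Lemma 9 gives
$$\mathbb P(Y>n\delta+\sqrt m)\ge\tfrac12e^{-96-24n^2\delta^2/m}\ge\tfrac12e^{-96-n\delta^2/S^4}.$$
On all three events, the sample of $x^\star$ exceeds $(\sqrt{2M'}-\sqrt S)/\sqrt n\ge4/\sqrt n$. So TS selects a rare item, which proves the claim.

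Let $\kappa\le\kappa'\le\tau$ be stopping times, and suppose $x^\star$ has index at least $-\delta$ in rounds $\kappa+1,\dots,\kappa'$. Summing the claim over these rounds gives
$$\mathbb E[\kappa'-\kappa\mid\mathcal F_\kappa]\le(U/c_0)\,e^{n\delta^2/S^4}.\tag{2}$$
The choice $\delta=S$ is valid at all counts.

**Step 2: bounding $\mathbb E\tau$.** Let $\sigma$ be the first round in which TS selects a decision of non-maximal index. If $\sigma>t_0$, let $\rho$ be the first round after $t_0$ in which it selects a primer. Otherwise let $\rho=\infty$. Put
$$\tau'=\min(\tau,\rho),\qquad k^*=t_0+\lceil\sqrt n\rceil,\qquad\kappa=\min(\sigma,k^*).$$
By Lemma 7, $\kappa\le\tau'$. We claim that on $\{\kappa=k<\tau'\}$,
$$\mathbb E[\tau'-k\mid\mathcal F_k]\le(U/c_0)\,e^{n\delta_k^2/S^2}.\tag{3}$$
For $k\le t_0$, this is (2) with $\delta=S$.

For $k>t_0$, the rounds before $k$ followed a greedy run that had not stopped. The clock was therefore correctly primed and then used $k-t_0-1$ times. In the rounds strictly between $t_0$ and $\tau'$ no primer is used, so each selected decision contains all of the clock or none of it. Since $\psi$ decreases, $x^\star$ has index at least $-\delta_k$ in rounds $k+1,\dots,\tau'$. Now (2) gives (3).

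For $k<k^*$, the event $\{\kappa=k<\tau'\}$ requires a non-maximal decision to beat a maximal one in round $k$. Both contain the ballast, so they differ only in inner items. Lemmas 7 and 8(a) give
$$\mathbb P(\kappa=k<\tau')\le2S\,e^{-2n\delta_k^2/S^2}.\tag{4}$$
For $k=k^*$ we have $n\delta_k^2\le1$, so the exponential in (3) is at most $e\le2S$. Combining these bounds and summing over $k\le k^*$,
$$\mathbb E\tau'\le k^*(1+2SU/c_0).$$

It remains to account for an accidental reuse of a primer. On $\{\rho=k<\tau\}$, a decision that contains the ballast and has index at most $-1$ beats the stop decision, whose index is 0. Lemma 8(a) gives
$$\mathbb P(\rho<\tau)\le\sum_{k\ge1}\mathbb P(\tau'\ge k)\,2Se^{-2n/S^2}=2Se^{-2n/S^2}\,\mathbb E\tau'.$$
Applying (2) with $\delta=S$ after round $\tau'$ yields
$$\mathbb E\tau\le\mathbb E\tau'\,\big(1+2S(U/c_0)e^{-n/S^2}\big).$$
Finally $k^*\le2S\sqrt n$, $\sqrt n\,e^{-n/S^2}\le S$ and $S^4\le d$. Hence $\mathbb E\tau=O(S^4d^4n)=O(d^5n)$.

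**Step 3: after the prize is found.** The prize now has weight at least $M'/3\ge B$. By the bounds on term edges and primers, $x^\star$ leads by at least 1 in index over every other decision that has no active primer.

Since $n\ge d^3$, Lemma 8(a) shows that each round selects $x^\star$ or an active primer with conditional probability at least $1/2$. Active primers are selected in at most $2t_0\le d$ rounds. Put $H=\lceil2d\ln(ndT)\rceil$. The expected number of further rounds until $x^\star$ has been selected $H$ times is at most $2(H+d)$.

Consider any later round. With probability at least $1-nd\,e^{-H/(2d)}\ge1-1/T$, every copy of every item of count at least $H$ has a sample within $1/(2d)$ of its reward. Gaps are at least 1, so TS then selects either $x^\star$ or an item of count below $H$. The latter happens in at most $dH$ rounds.

The expected number of suboptimal rounds up to $T$ is thus at most
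$$\mathbb E\tau+2(H+d)+dH+1=O(d^5n+d^2\ln T).$$
Each costs at most $nd$, which proves (1). ∎

### B.5 Proof of Theorem 2 and Corollary 3

Apply Appendix A to the program of Lemma 5(a). Its instruction list is fixed, so all the resulting graphs subdivide a single graph $G_0$.

If the machine does not halt, Proposition 11 gives (ii). If it halts, the execution stops at some step $t_*$. Proposition 10 with $\nu=0$ then gives (i), with $c=\psi(t_*)^2/d^2$.

For the corollary, note that $d$ is computable from the machine. If every halting machine had $t_*<\sqrt{f(d)}$, running the program for that many steps would decide the halting problem. So some halting machine has $t_*\ge\sqrt{f(d)}$. Its instance is cursed, and Proposition 11 applies for $d^3\le n\le f(d)$. ∎

### B.6 Proof of Theorem 4

Given a CNF formula, apply Appendix A to the program of Lemma 5(b). Choose an integer $\xi\ge\max\{d,\nu,1/\psi(p+1)\}$ that is polynomial in the size of the formula and exceeds a sufficiently large constant depending on $\epsilon$.

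Let $k=\lceil10/\epsilon\rceil\ge20$ and $n=\xi^k$. Output the $n$-fold blow-up. It has $D=nd$ edges and is constructed in polynomial time.

If the formula is unsatisfiable, no execution stops. Since $Cd^6\le n$, Proposition 11 gives
$$R_n(T)\le n^2(n+\ln T)\le D^3(1+\ln T).$$

If the formula is satisfiable, some execution stops at step $p+1$ after $\nu$ coins. We have
$$\xi^{k/2}\le D^{1-\epsilon}\le\xi^{k-9},\qquad n\,\psi(p+1)^2/d^2\ge\xi^{k-4}.$$
For $T=\lceil\exp(D^{1-\epsilon})\rceil$, the bracket in Proposition 10 is therefore at least $e^{-\xi}/2$. Since $nd\ge10$ and $\epsilon\ln T\ge\xi$, we conclude that $R_n(T)\ge e^{-\xi}T\ge T^{1-\epsilon}$. ∎
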